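\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aconv}{aconv}
\DeclareMathOperator{\spn}{span}

\title{The Worst-Case Risk of Knowledge-Guided Wasserstein Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge-guided Wasserstein distributionally robust optimization (KG-WDRO) uses prior predictors by restricting transport along them. It was proposed as a way to reduce conservativeness while preventing negative transfer. We determine how much protection it can give in Gaussian linear regression. For every transport norm, design and target, the prediction risk of strong-transferring against the least favorable $M$ priors equals $M+\Gamma$ up to universal constants, where $\Gamma$ measures the conservativeness of vanilla WDRO. The lower bound allows the radius to be chosen in hindsight, and the term $\Gamma$ is already forced by one unbiased estimate of the true coefficient. We then optimize over all transport norms. The best risk over a class of targets is a local Gaussian width that depends only on the symmetric convex hull of the class. For example, on one-sparse targets a single prior raises the error per observation from $O(\log N/N)$ to order $\sqrt{\log N/N}$, and no transport norm does better.
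\end{abstract}

\section{Introduction}
Wasserstein distributionally robust optimization (WDRO) fits a model against the worst distribution near the sample. For linear regression it amounts to penalizing a norm $\|\beta\|$, dual to the norm that prices transport. Wang, Wang, Liu and Si \cite{wang} introduced KG-WDRO, which makes it expensive or impossible to move covariates along prior predictors $\theta_1,\dots,\theta_M$. They proved that the penalty then becomes, in the strong-transferring case, the distance from $\beta$ to the span $\Theta$ of these predictors. They argued that this prevents negative transfer, and left statistical guarantees open.

Since $0\in\Theta$, the estimator is free to ignore its priors. One might therefore expect a bad prior to cost a single degree of freedom, or at least expect this after a better choice of transport norm.

We show that both expectations are false, and we compute the true cost. The reason is that the weight given to a prior is chosen by the robust objective. Fitting the signal from the target sample incurs a penalty, whereas copying it from the prior does not. So the estimator prefers the prior whenever the prior's error is below the \emph{conservativeness} of vanilla WDRO. This can be far larger than the \emph{error} of vanilla WDRO.

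\subsection{Related Works}
\subsubsection{Wasserstein DRO}
The link between WDRO and square-root regression appears in \cite{blanchet}. The sequel \cite{read} to \cite{wang} treats general norms, and develops a large-sample theory with a rule for choosing the radius. Our results are non-asymptotic and allow $d>N$. Nietert and Kuhn \cite{nietert} prove lower bounds on the regret of WDRO under distribution shift. Our lower bound needs no shift.

\subsubsection{Transfer Learning}
Shrinkage toward a source coefficient is analyzed in \cite{bastani,li}. The methods of \cite{gu,lin} also adjust the scale of the source. Statistically, KG-WDRO adds the unpenalized covariates $\X\theta_m$ to a penalized regression. Rice \cite{rice} observed, for partial splines, that the coefficient of such a covariate can absorb the bias of the penalized part. That is the closest precedent we know for the mechanism studied here.

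\subsubsection{Lower Bounds for Penalized Least Squares}
Slow rates are known to be unavoidable on specially constructed designs for the lasso \cite{dalalyan} and for coordinate-separable penalties \cite{zhang}. A single near-dependency among covariates can defeat the lasso \cite{kelner}. Bellec \cite{bellec} gives two lower bounds for arbitrary seminorms, and we use one of them, the noise barrier, for small radii. Chatterjee \cite{chatterjee} describes constrained least squares through local Gaussian widths and shows that it need not be minimax. Our bounds are two-sided for every norm, design and individual target, and they give slow rates even for orthogonal designs.

\begin{table}[ht]
\caption{Prediction risks in Section \ref{sec:examples}, summed over the $N$ observations. The last column gives the transport norms covered by the KG-WDRO entry.}
\begin{center}\small
\begin{tabular}{lccc}
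\toprule
Targets & Vanilla WDRO & KG-WDRO, worst prior & Norm\\
\midrule
One-sparse, orthogonal design & $O(\log N)$ & $\asymp\sqrt{N\log N}$ & best possible\\
Top eigenvector, spectrum $j^{-2}$ & $O(N^{1/5})$ & $\asymp N^{1/3}$ & Euclidean\\
A symmetric polytope & $O(k)$ & $\gtrsim k\log k$ & every norm\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Our Contribution}
\textbf{Guarantee:} We prove an oracle inequality for KG-WDRO in which each source costs a constant number of degrees of freedom (Theorem \ref{thm:upper}). \textbf{Lower bound:} Over an explicit range of accuracies, no radius improves appreciably on a noisy prior (Theorem \ref{thm:lower}). A companion bound covers weak-transferring. \textbf{Characterization:} Together these determine the worst-case risk at every target (Theorem \ref{thm:exact}). \textbf{Optimal cost:} We determine how far this risk can be lowered by changing the transport norm (Theorem \ref{thm:best}).

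\begin{example}
Let $\X=\sqrt N I_N$ and $\beta^*=e_1$, with unit noise. Lasso-type WDRO without a prior has error $O(\log N/N)$ per observation. Now supply the least-squares fit from a source sample with the \emph{same} coefficient and a suitable size of order $N^{3/2}/\sqrt{\log N}$. With high probability, strong-transferring has error at least of order $\sqrt{\log N/N}$ at all radii simultaneously.
\end{example}

\subsection{Notations \& Organizations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an arbitrary norm on $\R^d$, and $\|\cdot\|_*$ for its dual. The distance $\dist$ and the projection $\Pi_K$ onto a closed convex set are Euclidean. The closed convex hull of $A\cup(-A)$ is $\aconv A$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

The design $\X\in\R^{N\times d}$ has column space $H$ and rank $n\ge1$. The unit ball of $H$ is $B$, and $g$ is a standard Gaussian vector in $H$. The Gaussian width of $K\subset H$ is $w(K)=\E\sup_{u\in K}\ip gu$.

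Section \ref{sec:prelim} sets up the problem, Section \ref{sec:main} states the results, and Section \ref{sec:examples} gives examples. Proofs are in the appendix, and the published tools they use are stated in Appendix \ref{app:tools}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Knowledge-Guided Transport Cost}
For $\Delta=x-x'$ and $\lambda\in[0,\infty]$, consider the cost
\[
c_\lambda\big((x,y),(x',y')\big)=\|\Delta\|_*^2+\lambda\sum_{m=1}^M(\theta_m^\top\Delta)^2+\infty\cdot|y-y'|,
\]
with $\infty\cdot0=0$. KG-WDRO minimizes the largest mean squared error over distributions within transport cost $\delta$ of the sample. As in \cite{wang}, the case $\lambda=\infty$ is called \emph{strong-transferring} and finite $\lambda$ is called \emph{weak-transferring}. The case $\lambda=0$ is vanilla WDRO. The $\ell_q$ and Mahalanobis costs of \cite{wang} are special cases. Put
\[
U=\Big\{\Delta:\|\Delta\|_*^2+\lambda\sum_m(\theta_m^\top\Delta)^2\le1\Big\},\qquad h(\beta)=\max_{\Delta\in U}\beta^\top\Delta .
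\]
The problem is equivalent \cite{wang,read} to
\begin{equation}\label{eq:sqrt}
\min_\beta\ |\y-\X\beta|+\sqrt{N\delta}\,h(\beta).
\end{equation}
For strong-transferring, $h(\beta)=\min_{\vartheta\in\Theta}\|\beta-\vartheta\|$.

\subsection{Prediction Risk}
We observe $\y=\X\beta^*+\xi$, with $\X$ fixed and $\xi\sim N(0,I_N)$. Other noise levels follow by scaling. We take $g=\Pi_H\xi$. The loss of $\hat\beta$ is $|\X(\hat\beta-\beta^*)|^2$.

Let $\cL(\beta^*;\Theta)$ be the infimum of the loss over all strong-transferring solutions and all $\delta\ge0$. This is the loss when the radius is chosen in hindsight, so it bounds every tuning rule from below. For one prior $\theta$, let $\cL_{\rm weak}(\beta^*;\theta)$ be the infimum over $\lambda\in[0,\infty]$ as well. The \emph{worst-case risk} at a target $\beta$ is
\[
W_M(\beta)=\sup_{\dim\Theta\le M}\E\,\cL(\beta;\Theta).
\]
The priors here cannot depend on the target noise.

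\subsection{The Solution Path}
It is convenient to index solutions by a penalty level $t\ge0$. Let
\begin{equation}\label{eq:pen}
\hat\beta_t\in\arg\min_\beta\ |\y-\X\beta|^2+2t\,h(\beta),
\end{equation}
and define
\[
C=\{r\in H:\|\X^\top r\|_*\le1\},\qquad C_U=\{r\in H:\X^\top r\in U\}.
\]
The set $C$ is a symmetric convex body in $H$, and
\begin{equation}\label{eq:between}
C\cap(\X\Theta)^\perp\subset C_U\subset C,
\end{equation}
with equality on the left for strong-transferring. The following is standard convex duality.

\begin{prop}[Solution Path]\label{prop:path}
The fitted vectors of \eqref{eq:sqrt}, over all $\delta\ge0$, are exactly the vectors $\X\hat\beta_t$ with $t\ge0$. They satisfy
\[
\X(\hat\beta_t-\beta^*)=g-\Pi_{tC_U}(\X\beta^*+g).
\]
The optimal value in \eqref{eq:pen} is $|\xi|^2+\max_{r\in tC_U}\{2\ip{\X\beta^*}r-|g-r|^2\}$.
\end{prop}

\section{Limits of Knowledge-Guided Wasserstein DRO}\label{sec:main}
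\subsection{Conservativeness}
Our answer involves two quantities attached to vanilla WDRO:
\begin{equation}\label{eq:VG}
V(t)=\E\dist^2(g,tC),\qquad G_\beta(t)=\E\max_{r\in tC}\big\{2\ip{\X\beta}r-|g-r|^2\big\}.
\end{equation}
By Proposition \ref{prop:path}, $V(t)$ is the risk when there is no signal. The quantity $G_\beta(t)$ is the expected amount by which the optimal value in \eqref{eq:pen} overstates the squared error $|\xi|^2$ of the true coefficient $\beta$. We define the \emph{conservativeness} at $\beta$ as
\[
\Gamma(\beta)=\inf_{t\ge0}\max\{V(t),G_\beta(t)\}.
\]
Both functions are continuous. The function $V$ decreases strictly from $n$ toward $0$, and $G_\beta$ is nondecreasing with $G_\beta(0)=-n$. Hence $\Gamma(\beta)\le n$, and for every $t$,
\begin{equation}\label{eq:sandwich}
\min\{V(t),G_\beta(t)\}\le\Gamma(\beta)\le\max\{V(t),G_\beta(t)\}.
\end{equation}
Evaluating \eqref{eq:pen} at a fixed vector gives the familiar slow-rate bound
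\begin{equation}\label{eq:slow}
G_\beta(t)\le\min_{\beta'}\big\{|\X(\beta-\beta')|^2+2t\|\beta'\|\big\}.
\end{equation}

\subsection{A Fixed Transport Norm}
\begin{theorem}[Guarantee for Strong-Transferring]\label{thm:upper}
If $\dim\Theta\le M$, then for every $t\ge0$,
\[
\E|\X(\hat\beta_t-\beta^*)|^2\le4M+4V(t)+2\inf_{\vartheta\in\Theta}G_{\beta^*-\vartheta}(t).
\]
\end{theorem}

Good priors thus reduce the last term. One would like to replace that term by the actual risk of vanilla WDRO at $\beta^*-\vartheta$. The next result rules this out.

\begin{theorem}[Lower Bound at All Radii]\label{thm:lower}
Let $\beta\in\R^d$ and $\varepsilon\in(0,1)$. Let $\eta$ be a centered Gaussian vector in $\R^d$, independent of $\xi$. Write $S=\operatorname{Cov}(\X\eta)$ and $\tau^2=\operatorname{tr}S$, and assume
\[
\|S\|_{\rm op}\le10^{-4}\varepsilon^2,\qquad \tau^2\le10^{-4}\varepsilon\,\Gamma(\beta).
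\]
With probability at least $1-6e^{-\tau^2/2}$, both of the following hold:
\begin{enumerate}
\item[(a)] $\cL\big(\beta;\spn\{\beta-\eta\}\big)\ge(1-\varepsilon)\tau^2$;
\item[(b)] $\cL_{\rm weak}(\eta;\eta-\beta)\ge(1-\varepsilon)\tau^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
\textbf{Strong-transferring.} In (a) the prior $\theta=\beta-\eta$ is an unbiased estimate of the target with risk $\tau^2$. Least squares on $m$ independent replicates of the target experiment is an example, with $S=\Pi_H/m$. The leading constant is sharp: for large $t$ the fit is the regression of $\y$ on $\X\theta$, whose risk is at most $\tau^2+1$. So, to first order, KG-WDRO does exactly as well as using the prior and discarding the target sample.

\textbf{Weak-transferring.} Tuning $\lambda$ in hindsight avoids negative transfer, because $\lambda=0$ is allowed. Part (b) shows that it can miss positive transfer by the same margin. There the target and the prior differ by $\beta$. Vanilla WDRO with the prior as a fixed offset therefore has the vanilla risk at $\beta$, while every pair $(\delta,\lambda)$ has loss at least $(1-\varepsilon)\tau^2$.
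\end{remark}

\begin{theorem}[Worst-Case Risk]\label{thm:exact}
There is a universal $c>0$ such that for every norm, design and target $\beta^*$, and every $1\le M\le n$, strong-transferring satisfies
\[
c\big(M+\Gamma(\beta^*)\big)\le W_M(\beta^*)\le\inf_{t\ge0}\sup_{\dim\Theta\le M}\E|\X(\hat\beta_t-\beta^*)|^2\le4M+6\Gamma(\beta^*).
\]
\end{theorem}

If $\X\beta\ne0$, then $G_{s\beta}(t)\to\infty$ as $s\to\infty$ for each $t>0$. By \eqref{eq:sandwich}, $\Gamma(s\beta)\to n$. Thus every sufficiently strong signal, however simple, has worst-case risk of the same order as unregularized least squares.

\subsection{The Best Transport Norm}
We now allow the norm to be tailored to the design and to a class $\cT\subset\R^d$ of targets. Let $\omega(\cT)$ be the infimum of the numbers $k\ge1$ for which some compact symmetric convex set $K\subset H$ satisfies
\[
\X\cT\subset K+\sqrt k\,B,\qquad w\big(K\cap\sqrt k\,B\big)\le k.
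\]
These conditions balance approximation error against local Gaussian width, as in the usual upper bounds for least squares. For KG-WDRO they also give a lower bound.

\begin{theorem}[Optimal Transport Norm]\label{thm:best}
For every design, every nonempty bounded $\cT$ and every $1\le M\le n$,
\[
\inf_{\|\cdot\|}\ \sup_{\beta\in\cT}W_M(\beta)\asymp M+\omega(\cT),
\]
where the infimum is over all norms on $\R^d$.
\end{theorem}

Since $\omega(\cT)=\omega(\aconv\cT)$, no norm lets KG-WDRO exploit nonconvex structure, such as sparsity or low rank, uniformly over priors. The proof gives two bounds that are easy to apply.

\begin{corollary}\label{cor:hull}
The following hold for every norm.
\begin{enumerate}
\item[(a)] For any nonempty $\cT$, the minimax prediction risk over $\aconv\cT$ is $\lesssim\sup_{\beta\in\cT}W_1(\beta)$.
\item[(b)] If $\cT$ is also finite, then for all $\rho>0$,
\[
w\big(\aconv(\X\cT)\cap\rho B\big)\lesssim\max_{\beta\in\cT}W_1(\beta)+\log\#\cT+\rho^2.
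\]
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:examples}
\subsection{Lasso-Type Transfer}
\begin{prop}\label{prop:lasso}
Let $\X=\sqrt NI_N$ with $N$ large. With the $\ell_1$ penalty and a suitable $t$, vanilla WDRO has risk at most $2+2\log N$ at each $e_j$. For every norm, $\max_jW_1(e_j)\gtrsim\sqrt{N\log N}$, and the $\ell_1$ norm attains this order.
\end{prop}

By symmetry, the lower bound holds at $e_1$ for every $\ell_p$ norm. Theorems \ref{thm:exact} and \ref{thm:lower}(b) then give a prior that is wrong in only one coordinate, for which optimally tuned weak-transferring has risk $\gtrsim\sqrt{N\log N}$. The lasso centered at that prior, as in \cite{bastani}, has risk $O(\log N)$.

\subsection{Ridge-Type Transfer}
\begin{prop}\label{prop:ridge}
Let $\X=\sqrt N\operatorname{diag}(1,1/2,\dots,1/N)$ with $N$ large, and use the Euclidean norm. Then $\E\cL(e_1;\{0\})\le2N^{1/5}$, while $W_1(e_1)\asymp N^{1/3}$.
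\end{prop}

\subsection{A Convex Class of Targets}
Convexity of the class does not suffice to make KG-WDRO minimax.

\begin{prop}\label{prop:tree}
For arbitrarily large $k$ there is a symmetric polytope $\cT$, with identity design, having the following properties. Vanilla WDRO with a weighted $\ell_1$ penalty has risk at most $15k$ throughout $\cT$. For every norm, $\sup_{\beta\in\cT}W_1(\beta)\gtrsim k\log k$.
\end{prop}

\section{Conclusion}
Against an unfavorable prior, strong-transferring turns the conservativeness of vanilla WDRO into prediction error. Theorem \ref{thm:exact} shows that tuning the radius cannot prevent this, and Theorem \ref{thm:best} gives the best that can be done by choosing the norm. These results concern in-sample prediction with Gaussian noise, and a base norm $\|\cdot\|$ fixed before the priors are seen. They do not cover classification, or a base norm that is itself fitted to the priors.

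\appendix
\section{Proof of Results on the Solution Path}
We first recall why \eqref{eq:sqrt} holds for every norm. Fix $\beta$, let $\rho_i=y_i-\beta^\top x_i$, and let $s^2=N^{-1}\sum_i\rho_i^2$. A displacement $\Delta$ of finite cost $a^2$ has $|\beta^\top\Delta|\le a\,h(\beta)$. By Minkowski's inequality, the worst root mean squared error is at most $s+\sqrt\delta\,h(\beta)$. Take $u\in U$ with $\beta^\top u=h(\beta)$. Equality is attained by moving $x_i$ by $-\sqrt\delta\,\rho_iu/s$, or by $\sqrt\delta\,u$ if $s=0$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:path}}]
The objective in \eqref{eq:pen} is coercive modulo $\ker\X\cap\{h=0\}$, so it has a minimizer. The optimality condition is
\[
\X^\top(\y-\X\hat\beta)\in t\,\partial h(\hat\beta),\qquad \partial h(\hat\beta)=\{u\in U:u^\top\hat\beta=h(\hat\beta)\}.
\]
When $\y\ne\X\hat\beta$, this is also the optimality condition for \eqref{eq:sqrt}, with $t=\sqrt{N\delta}\,|\y-\X\hat\beta|$. When $\y=\X\hat\beta$, the vector $\hat\beta$ solves both problems at $t=\delta=0$. So the two paths coincide.

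Put $\bar y=\X\beta^*+g$ and $r=\bar y-\X\hat\beta_t$. The optimality condition gives $r\in tC_U$ and
\[
\ip{\bar y-r}r=t\,h(\hat\beta_t)\ge\ip{\bar y-r}q\quad\text{for all }q\in tC_U.
\]
Thus $r=\Pi_{tC_U}\bar y$. The optimal value is
\[
|\y-\bar y|^2+|r|^2+2\ip{\bar y-r}r=|\xi|^2-|g|^2+\max_{q\in tC_U}\{2\ip{\bar y}q-|q|^2\},
\]
which is the stated expression.
\end{proof}

\section{Proof of Results for a Fixed Norm}
The first lemma bounds the effect of the orthogonality constraints. Waist inequalities were earlier applied to convex bodies in \cite{vershynin,klartag}.

\begin{lemma}\label{lem:section}
Let $D\subset H$ be nonempty, compact, symmetric and convex, and let $L\subset H$ be a subspace. Then
\[
\E\dist^2(g,D\cap L^\perp)\le\E\dist^2(g,D)+\dim L.
\]
\end{lemma}
\begin{proof}
Assume $L\ne\{0\}$. For $x,x'\in H$, put $p=\Pi_Dx$ and $p'=\Pi_Dx'$. Since $\ip{x'-p'}{p-p'}\le0$,
\begin{equation}\label{eq:firm}
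\begin{aligned}
|x-p'|^2-|x-p|^2&=2\ip{x-p'}{p-p'}-|p-p'|^2\\
&\le2\ip{x-x'}{p-p'}-|p-p'|^2\le|x-x'|^2.
\end{aligned}
\end{equation}
Apply Theorem \ref{thm:waist} to the continuous map $f=\Pi_L\Pi_D$. It gives $z\in L$ with $\E\dist^2(g,f^{-1}(z))\le\dim L$. Let $D_z=\{r\in D:\Pi_Lr=z\}$. In \eqref{eq:firm}, take $x=g$ and let $x'$ be a nearest point of $f^{-1}(z)$. Then $p'\in D_z$, so
\[
\E\dist^2(g,D_z)\le\E\dist^2(g,D)+\dim L.
\]
By symmetry the same bound holds for $-D_z$. The midpoint of $\Pi_{D_z}g$ and $\Pi_{-D_z}g$ lies in $D\cap L^\perp$. Convexity of $|\cdot|^2$ finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Fix $\vartheta\in\Theta$. Put $v=\X(\beta^*-\vartheta)$ and $K=tC\cap(\X\Theta)^\perp$. The map $\Pi_K$ is unchanged by shifts in $\X\Theta$, so the loss is $|g-r|^2$ with $r=\Pi_K(v+g)$. Let $q=\Pi_Kg$. The inequality $\ip{v+g-r}{q-r}\le0$ rearranges to
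\[
|q-r|^2\le|g-q|^2+\big(2\ip vr-|g-r|^2\big)-2\ip vq.
\]
Lemma \ref{lem:section} gives $\E|g-q|^2\le V(t)+M$. The bracket has expectation at most $G_{\beta^*-\vartheta}(t)$, because $r\in tC$. Also $\E q=0$ by symmetry. Now use $|g-r|^2\le2|g-q|^2+2|q-r|^2$.
\end{proof}

The next lemma shows that when $G_\beta(t)$ is large, there are points of $tC$ that lie near $g$ and correlate strongly with the signal.

\begin{lemma}\label{lem:cap}
Suppose $G_\beta(t)\ge\gamma\ge2\ell>0$. Put $v=\X\beta$ and $F=\{r\in tC:\ip vr\ge\ell\}$. Then $F$ is nonempty and
\[
\E\dist(g,F)\le\sqrt{V(t)}+\ell/\sqrt\gamma+2.
\]
\end{lemma}
\begin{proof}
The function $x\mapsto\max_{r\in tC}\{2\ip vr-|x-r|^2\}$ is concave, as a partial maximum of a jointly concave function. By Proposition \ref{prop:gauss}(c), its value at $g$ is at least $\gamma$ with probability at least $1/2$. On that event there is $r_1\in tC$ with $2\ip v{r_1}\ge\gamma+\rho^2$, where $\rho=|g-r_1|$.

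Let $D=tC\cap v^\perp$ and $a=2\ell/(\gamma+\rho^2)\le1$. The point $(1-a)\Pi_Dg+ar_1$ lies in $F$, and $a\rho\le\ell/\sqrt\gamma$. So with probability at least $1/2$,
\[
\dist(g,F)-\dist(g,D)\le\ell/\sqrt\gamma.
\]
The left side is $2$-Lipschitz in $g$. By Proposition \ref{prop:gauss}(b), its mean is at most $\ell/\sqrt\gamma+1$. Finally, Lemma \ref{lem:section} gives $\E\dist(g,D)\le\sqrt{V(t)}+1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
The statement is vacuous for $\tau<1$, so assume $\tau\ge1$. Put
\[
v=\X\beta,\qquad b=\X\eta,\qquad \Gamma=\Gamma(\beta),\qquad\alpha=10/\sqrt\varepsilon\ge10.
\]
The hypotheses say that $\|S\|_{\rm op}\le\alpha^{-4}$ and $\Gamma\ge100\alpha^2\tau^2$.

\emph{Step 1: reduction.} By Proposition \ref{prop:path} and \eqref{eq:between}, every loss in (a) or (b) has the form $|g-r|^2$, where $r=\Pi_K(b+g)$ and $K$ is a closed convex set with
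\begin{equation}\label{eq:K}
tC\cap(v-b)^\perp\subset K\subset tC\quad\text{for some }t\ge0.
\end{equation}
In case (a) we use $K\subset(v-b)^\perp$, which gives $\Pi_K(v+g)=\Pi_K(b+g)$. We bound all such losses at once.

\emph{Step 2: a good event.} Since $9\tau^2<\Gamma\le n$, there is $t_0$ with $V(t_0)=9\tau^2$. By \eqref{eq:sandwich}, $G_\beta(t_0)\ge\Gamma$. Set
\[
\ell=6\alpha\tau^2,\qquad F=\{r\in t_0C:\ip vr\ge\ell\},\qquad z=g+\alpha b.
\]
Lemma \ref{lem:cap} gives $\E\dist(g,F)\le3\tau+\tau+2\le6\tau$. On $H$, the vector $z$ has the law of $(I+\alpha^2S)^{1/2}g$, and
\[
\E\big|(I+\alpha^2S)^{1/2}g-g\big|\le\tfrac12\alpha^2\sqrt{\operatorname{tr}(S^2)}\le\tau/2.
\]
Hence $\E\dist(z,\pm F)\le6.5\tau$. Each of these distances is a $1.5$-Lipschitz function of a standard Gaussian vector.

Proposition \ref{prop:gauss}(a) gives $\E\dist(g,t_0C)\ge2\tau$. The norm $|b|$ is an $\alpha^{-2}$-Lipschitz function of a standard Gaussian vector, so its mean lies in $[\tau-\alpha^{-2},\tau]$. Given $b$, the variable $\ip gb$ is $N(0,|b|^2)$. Therefore each of the six inequalities
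\begin{gather*}
\dist(g,t_0C)\ge\tau,\qquad \dist(z,F)\le8\tau,\qquad \dist(z,-F)\le8\tau,\\
|b|\ge(1-2\alpha^{-2})\tau,\qquad |b|\le2\tau,\qquad |\ip gb|\le\tau|b|
\end{gather*}
fails with probability at most $e^{-\tau^2/2}$. Assume that all six hold.

\emph{Step 3: small penalties.} If $t\le t_0$, then $r\in t_0C$, and so $|g-r|\ge\tau$. This is the noise barrier of \cite{bellec}.

\emph{Step 4: large penalties.} Let $t\ge t_0$ and $q_\pm=\Pi_{\pm F}z$. Then
\[
|\ip{q_\pm}b|\le|\ip gb|+\alpha|b|^2+8\tau|b|\le(18+4\alpha)\tau^2\le\ell.
\]
Thus $\ip{q_+}{v-b}\ge0\ge\ip{q_-}{v-b}$. Some point $q$ of the segment $[q_-,q_+]$ is orthogonal to $v-b$, and it belongs to $K$ by \eqref{eq:K}. Write $q=z+\zeta$, where $|\zeta|\le8\tau$.

Put $u=b+g-r$, so that $q-r=u+(\alpha-1)b+\zeta$. The projection inequality $\ip u{q-r}\le0$ gives
\[
(\alpha-1)\ip ub\le8\tau|u|-|u|^2.
\]
Consequently,
\[
|g-r|^2=|u-b|^2\ge|b|^2+\frac{(\alpha+1)|u|^2-16\tau|u|}{\alpha-1}\ge|b|^2-\frac{64\tau^2}{\alpha^2-1}.
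\]
The right side is at least $(1-69\alpha^{-2})\tau^2\ge(1-\varepsilon)\tau^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
The middle inequality follows from Proposition \ref{prop:path}. The last follows from Theorem \ref{thm:upper} with $\vartheta=0$.

Choose $\Theta$ with $\dim\Theta=\dim\X\Theta=M$. By Proposition \ref{prop:path}, every loss is at least $|\Pi_{\X\Theta}g|^2$. Hence $W_M(\beta^*)\ge M$.

Let $\tau^2=10^{-5}\Gamma(\beta^*)$. If $\tau^2\le5$, the bound just proved suffices. Otherwise choose $\eta$ with $S=(\tau^2/n)\Pi_H$. Since $\Gamma(\beta^*)\le n$, Theorem \ref{thm:lower}(a) applies with $\varepsilon=1/2$. It gives loss at least $\tau^2/2$ with probability at least $1/2$. Averaging over $\eta$ yields $W_M(\beta^*)\ge\tau^2/4$.
\end{proof}

\section{Proof of Results on the Best Norm}
Fix a norm and a nonempty class $\cT$. Put $k=\max\{1,\sup_{\cT}\Gamma\}\le n$, and choose $t$ with $V(t)=k$. Then $G_\beta(t)\le k$ on $\cT$. Otherwise a slightly smaller $t$ would make both $V$ and $G_\beta$ exceed $k$, contradicting \eqref{eq:sandwich}. By \eqref{eq:VG}, $G_\beta(t)$ is a finite, convex and even function of $\beta$. Therefore
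\begin{equation}\label{eq:hull}
G_\beta(t)\le k\quad\text{for all }\beta\in\aconv\cT.
\end{equation}
By Theorem \ref{thm:upper} with $M=0$, vanilla WDRO at level $t$ has risk at most $6k$ on $\aconv\cT$. We keep this notation in the next two lemmas, and write $K_0=\X\aconv\cT$.

\begin{lemma}\label{lem:width}
For every nonempty finite $A\subset K_0$ and every $\rho>0$,
\[
w(\aconv A\cap\rho B)\lesssim k+\log\#A+\rho\sqrt k.
\]
\end{lemma}
\begin{proof}
Let $s=\sqrt{2\log(8\#A)}$, and define $\ell$ by $\sqrt{2\ell-k}=2\sqrt k+s+1$. Then $\ell\lesssim k+\log\#A$. For $v\in A\cup(-A)$, let $F_v=\{r\in tC:\ip vr\ge\ell\}$. If $F_v$ is nonempty, then inserting $r=\Pi_{F_v}g$ in \eqref{eq:VG} and using \eqref{eq:hull} gives
\[
\E\dist^2(g,F_v)\ge2\ell-k.
\]
By Proposition \ref{prop:gauss}(a), $\Pr\{\dist(g,F_v)\le2\sqrt k\}\le1/(8\#A)$. By Markov's inequality, $\Pr\{\dist(g,tC)>2\sqrt k\}\le1/4$.

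So with probability at least $1/2$, the point $\Pi_{tC}g$ is within $2\sqrt k$ of $g$ and lies in no $F_v$. It then lies in
\[
Q=\{r\in H:|\ip vr|\le\ell\text{ for all }v\in A\}.
\]
Proposition \ref{prop:gauss}(b) gives $\E\dist(g,Q)\le3\sqrt k$. Finally, every $u\in\aconv A\cap\rho B$ satisfies $\ip gu\le\ell+\rho\dist(g,Q)$.
\end{proof}

The next lemma reduces a general class to a finite one. It uses the maximal-packing idea of Ruzsa's covering lemma \cite{ruzsa}.

\begin{lemma}\label{lem:polytope}
If $\cT$ is bounded, there is a finite $A\subset K_0$ with $\log\#A\le1600k+2$ and
\[
K_0\subset2\aconv A+20\sqrt k\,B.
\]
\end{lemma}
\begin{proof}
Put $\epsilon=10\sqrt k$. Let $A\subset K_0$ be maximal such that differences of distinct points lie outside $\frac12K_0+\epsilon B$. It is finite by compactness, and maximality gives
\[
K_0\subset A+\tfrac12K_0+\epsilon B.
\]
Take support functions, subtract half that of $K_0$ from both sides, and double. This proves the stated inclusion.

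Let $P\subset\frac14K_0$ be maximal with pairwise distances greater than $\epsilon$. The $\#A\cdot\#P$ points $\frac45(a+p)$, with $a\in A$ and $p\in P$, lie in $K_0$. By the choice of $A$ and $P$, their pairwise distances exceed $8\sqrt k$. The $\#P$ balls of radius $40\sqrt k$ centered at the points of $4P$ cover $K_0$. So one ball contains at least $\#A$ of these points.

By Markov's inequality, an estimator with risk at most $6k$ identifies each of them with probability at least $1/2$. Proposition \ref{prop:gauss}(d) gives $\log\#A\le1600k+2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:best}}]
By Theorem \ref{thm:exact}, it suffices to prove
\[
\inf_{\|\cdot\|}\max\Big\{1,\sup_{\beta\in\cT}\Gamma(\beta)\Big\}\asymp\omega(\cT).
\]

\emph{Lower bound.} Fix a norm, with $k$ as above. Take $A$ from Lemma \ref{lem:polytope} and set $K=2\aconv A$. Then $\X\cT\subset K+20\sqrt kB$. Lemma \ref{lem:width} gives $w(K\cap\rho B)\lesssim k+\rho\sqrt k$. When $\rho$ is a large enough universal multiple of $\sqrt k$, this width is at most $\rho^2$. Thus $\omega(\cT)\lesssim k$.

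\emph{Upper bound.} Now let $(k,K)$ be any pair admissible in the definition of $\omega(\cT)$. After adding a small ball to $K$, we may assume that $K$ has nonempty interior in $H$ and that $w(K\cap\sqrt kB)\le2k$. Let $\|\cdot\|_K$ be its gauge, and define the norm
\[
\|\beta\|=\|\X\beta\|_K+|\Pi_{\ker\X}\beta|.
\]
Then $C$ is the polar of $K$ in $H$. Take $t=4k$. By \eqref{eq:slow}, $G_\beta(t)\le9k$ on $\cT$.

By Markov's inequality, $\max_{u\in K\cap\sqrt kB}\ip gu\le t$ with probability at least $1/2$. On this event, $\ip gu\le t\max\{\|u\|_K,k^{-1/2}\}$ for all $u\in B$. Hence
\[
\dist(g,tC)=\max_{u\in B}\{\ip gu-t\|u\|_K\}\le4\sqrt k.
\]
Proposition \ref{prop:gauss}(b) gives $V(t)\le(4\sqrt k+1)^2\le25k$. So $\Gamma\le25k$ on $\cT$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:hull}}]
With $k$ as at the start of this appendix, Theorem \ref{thm:exact} gives $k\lesssim\sup_{\cT}W_1$. Part (a) follows from the risk bound $6k$ stated after \eqref{eq:hull}. Part (b) is Lemma \ref{lem:width} with $A=\X\cT$.
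\end{proof}

\section{Proof of Results in the Examples}
We use the standard fact that the maximum of $m\ge2$ independent standard normal variables has mean $\gtrsim\sqrt{\log m}$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lasso}}]
For the $\ell_1$ norm and $t=\sqrt{2N\log N}$, the vanilla fit is soft thresholding at $\sqrt{2\log N}$. Proposition \ref{prop:gauss}(e) gives the stated risk and $V(t)\le1$. By \eqref{eq:slow}, $G_{e_j}(t)\le2t$. So $W_1(e_j)\lesssim\sqrt{N\log N}$ by Theorem \ref{thm:exact}.

For the lower bound, let $m=\lfloor\sqrt N\rfloor$ and take $m$ disjoint blocks of $m$ coordinates. In each block select the index $j$ with the largest $g_j$. The average $u$ of the selected vectors $\sqrt Ne_j$ has $|u|^2=N/m$ and $\E\ip gu\gtrsim\sqrt{N\log N}$. Corollary \ref{cor:hull}(b) gives, for every norm,
\[
\sqrt{N\log N}\lesssim\max_jW_1(e_j)+\log N+\sqrt N.\qedhere
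\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:ridge}}]
Ridge estimates satisfy the optimality condition of \eqref{eq:pen} for some $t$, so they lie on the vanilla path. Consider the ridge fit that multiplies $y_j$ by $(1+j^2/s^2)^{-1}$. Its squared bias is at most $Ns^{-4}$ and its variance is at most $s$. Taking $s=N^{1/5}$ proves the first claim.

Here $tC=\{r:N\sum_jr_j^2/j^2\le t^2\}$. We claim that
\[
V(t)\asymp N/t^2\qquad\text{for }2\le t\le\sqrt N/2.
\]
The first $m$ coordinates of any $r\in tC$ have norm at most $mt/\sqrt N$. Hence $\sqrt{V(t)}\ge\sqrt m-mt/\sqrt N$, and $m=\lfloor N/(4t^2)\rfloor$ gives the lower bound. For the upper bound, take $m=\lceil4N/t^2\rceil$ and let $r$ be $g$ with its first $m$ coordinates set to zero. By Markov's inequality, each of the events $r\in tC$ and $|g-r|^2\le4m$ has probability at least $3/4$. Proposition \ref{prop:gauss}(b) then gives $V(t)\le9m$.

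By \eqref{eq:slow}, $G_{e_1}(t)\le2t$. Inserting $r=\Pi_{tC}g+te_1/\sqrt N\in2tC$ in \eqref{eq:VG}, and using $\E\Pi_{tC}g=0$, gives
\[
G_{e_1}(2t)\ge2t-t^2/N-V(t).
\]
Take $t$ to be a large constant times $N^{1/3}$. Then \eqref{eq:sandwich}, applied at $t$ and $2t$, yields $\Gamma(e_1)\asymp N^{1/3}$. Apply Theorem \ref{thm:exact}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:tree}}]
We use trees with orthogonal increments, a familiar source of examples in chaining. Let $J\ge2$ and $k=16^J$. Form a forest with $k^2$ roots at level $J$. For $J<j\le2J$, each vertex at level $j-1$ has $2^{4^j}$ children. Since $k^2\le2^{4^J}$, level $j$ has at most $2^{(4/3)4^j}\le e^{4^j}$ vertices. In particular there are at most $e^k$ leaves.

Index the coordinates by the non-root vertices. For a leaf $z$ whose path passes through $z_j$ at level $j$, put
\[
\beta_z=\sum_{j=J+1}^{2J}k2^{-j}e_{z_j},\qquad\cT=\aconv\{\beta_z:z\text{ a leaf}\}.
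\]

\emph{Lower bound.} From each root, repeatedly move to the child with the largest coordinate of $g$. The resulting leaf $z$ has $\E\ip g{\beta_z}\gtrsim kJ$. The $k^2$ vectors obtained are orthogonal and have norm at most $k$, so their average lies in $\cT\cap B$. Corollary \ref{cor:hull}(b) gives $kJ\lesssim\max_zW_1(\beta_z)+k$ for every norm. This proves the claim for large $J$.

\emph{Upper bound.} Soft-threshold the coordinates at level $j$ at $2^{j+1}$. This is the vanilla fit for a weighted $\ell_1$ norm. Let $\beta=\sum_za_z\beta_z$ with $\sum_z|a_z|\le1$. For a vertex $x$ at level $j$, let $m_x$ be the sum of $|a_z|$ over paths through $x$, and put $s_x=km_x4^{-j}$. The coordinate of $\beta$ at $x$ has size at most $k2^{-j}m_x$. By Proposition \ref{prop:gauss}(e), the risk is at most
\[
\sum_je^{4^j}e^{-2\cdot4^j}+5k\sum_{x:\,m_x>0}m_x\min\{s_x,s_x^{-1}\}
\le1+5k\sum_{z:\,a_z\ne0}|a_z|\sum_j\min\{s_{z_j},s_{z_j}^{-1}\}.
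\]
Along a path, $s_{z_j}$ falls by a factor of at least $4$ at each level. So the inner sum is at most $8/3$, and the risk is at most $15k$.
\end{proof}

\section{Useful Results on Gaussian Measure}\label{app:tools}
\begin{prop}\label{prop:gauss}
Let $g$ be a standard Gaussian vector.
\begin{enumerate}
\item[(a)] If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\Pr\{f(g)\ge\E f(g)+s\}\le e^{-s^2/2}$ for $s\ge0$. In particular, $\E f(g)\ge\sqrt{\E f(g)^2}-1$ when $f\ge0$.
\item[(b)] If $f$ is $1$-Lipschitz and $\Pr\{f(g)\le m\}\ge1/2$, then $(f(g)-m)_+$ has mean and second moment at most $1/2$.
\item[(c)] If $f$ is concave and $f(g)$ is integrable, then $\Pr\{f(g)\ge\E f(g)\}\ge1/2$.
\item[(d)] Suppose $m$ points lie in a ball of radius $R$, and a test identifies each such point $v$ from $v+g$ with probability at least $1/2$. Then $\log m\le R^2+2$.
\item[(e)] Soft thresholding of an $N(\mu,1)$ variable at level $s\ge0$ has mean squared error at most $\min\{e^{-s^2/2}+\mu^2,\,1+s^2\}$.
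\end{enumerate}
\end{prop}

Parts (a) and (b) follow from the Gaussian Poincar\'e, concentration and isoperimetric inequalities \cite{ledoux}. Part (c) is Kwapie\'n's theorem \cite{kwapien}. Part (d) is Fano's inequality, since the mutual information is at most $R^2/2$. Part (e) is the standard risk bound for soft thresholding \cite{dj}.

\begin{theorem}[Gromov's Waist Inequality]\label{thm:waist}
Let $1\le m\le n$, let $f:\R^n\to\R^m$ be continuous, and let $g_n,g_m$ be standard Gaussian vectors in $\R^n,\R^m$. There is $z\in\R^m$ such that
\[
\Pr\{\dist(g_n,f^{-1}(z))\le s\}\ge\Pr\{|g_m|\le s\}\quad\text{for all }s>0.
\]
In particular, $\E\dist^2(g_n,f^{-1}(z))\le m$.
\end{theorem}

This is due to Gromov \cite{gromov}. A complete proof is given in \cite[Theorem 1.1]{klartag}.

\end{document}
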